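# POROSITY IN CONVEX MINIMIZATION WITHOUT REFLEXIVITY

Claude

*Autonomous unpublished manuscript*

Howlett and Zaslavski proved that if closed convex sets $C_i$ in a reflexive Banach space decrease to a nonempty set $C$, then the minimizers over $C_i$ converge strongly to the minimizer over $C$, except for a σ-porous set in each of three spaces of convex functions. We determine how far reflexivity can be removed, assuming that the common coercive minorant of the functions is bounded on bounded sets. For every Banach space and each of the three function spaces, we characterize the sets $C$ for which the conclusion holds along every such sequence. For bounded sets in a separable space there is a sharp alternative. If the dual is separable, all sets outside a σ-porous family qualify. If it is not, no set does.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$. By an *approximation* of $C$ we mean a sequence of closed convex sets with

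$$C_1\supset C_2\supset\cdots,\qquad C_\infty:=\bigcap_{i=1}^\infty C_i=C. \tag{1.1}$$

One can try to solve the convex problem

$$f(x)\longrightarrow\min,\qquad x\in C, \tag{1.2}$$

by minimizing $f$ over each $C_i$ and passing to the limit. The minimizers converge strongly for the squared norm of a Hilbert space [12] and for distance functions in certain Banach spaces [10]. Howlett and Zaslavski showed that in a reflexive space they converge for a generic coercive convex function [8], and later that the exceptional functions form a σ-porous set [9]. They also gave examples of failure in nonreflexive spaces [8, Examples 1 and 2].

Related work in nonreflexive spaces concerns the particular sequence or system of constraints. Beer's slice topology [3] is the usual substitute for Mosco convergence there. Castillo, González and Papini [4] study the subsets of the bidual that arise from nested sequences. Correa, Hantoute and López [5] exhibit gaps between infinite convex programs and their bidual relaxations, and close them by strengthening the relaxation.

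Here we ask what can be guaranteed from a knowledge of $C$ alone. We find all sets $C$ for which the theorem of [9] holds for every approximation. In a nonreflexive space the answer depends on the shape of $C$, and on whether the functions may take the value $\infty$. For instance, the full theorem holds for most bounded closed convex subsets of $c_0$. For the usual unit ball of $c_0$ it holds only in the spaces of finite-valued functions. In $\ell_1$, $L_1[0,1]$ and $C[0,1]$, every bounded closed convex set has an approximation for which it fails, even for continuous functions.

We use porosity in the sense of [9]. A subset $E$ of a metric space is *porous* if there are $\alpha,r_0>0$ such that every closed ball of radius $r\le r_0$ centred in $E$ contains a closed ball of radius $\alpha r$ that misses $E$. It is *σ-porous* if it is a countable union of porous sets.

## 2. The main results

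Let $B$ be the closed unit ball of $X$. Fix a function $\varphi:X\to\mathbb R$ which is bounded on bounded sets and satisfies $\varphi(x)\to\infty$ as $\|x\|\to\infty$. Boundedness is not assumed in [9]; we need it to have enough functions for counterexamples.

Given an approximation of $C$, let $\mathcal M$ consist of the convex lower semicontinuous functions $f:C_1\to\mathbb R\cup\{\infty\}$ which satisfy $f\ge\varphi$ and are finite somewhere on $C$. Let $\mathcal M_1$ consist of its finite-valued members, and $\mathcal M_2$ of its finite-valued continuous members. The letter $\mathcal A$ stands for any of these three spaces. With the conventions $\infty-\infty=0$ and $\infty/\infty=1$, put

$$d_m(f,g)=\sup_{C_1\cap mB}|f-g|,\qquad d(f,g)=\sum_{m=1}^\infty 2^{-m}\frac{d_m(f,g)}{1+d_m(f,g)}, \tag{2.1}$$

where an empty supremum is zero. The spaces $\mathcal M_1$ and $\mathcal M_2$ are complete. The space $\mathcal M$ is open in the complete space obtained by dropping the finiteness requirement. Hence no nonempty open subset of $\mathcal A$ is σ-porous.

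Write $\inf(f;K)$ for the infimum of $f$ over $K$. We consider the following properties of $f\in\mathcal A$.

(P₁) For each $i\in\mathbb N\cup\{\infty\}$, the function $f$ has a unique minimizer $x_i$ on $C_i$.

(P₂) $\|x_i-x_\infty\|\to0$.

(P₃) For each $\epsilon>0$ there are a neighborhood $U$ of $f$, a number $\delta>0$ and $i_0\in\mathbb N$ such that $\|y-x_\infty\|\le\epsilon$ whenever $g\in U$, $i_0\le i\le\infty$, $y\in C_i$ and $g(y)\le\inf(g;C_i)+\delta$.

These are the properties of [9], with unique solvability on each $C_i$ added. By Proposition 3.2 the addition does not affect our results.

We call $C$ *$\mathcal A$-stable* if, for every approximation of $C$, properties (P₁)–(P₃) hold outside a σ-porous subset of $\mathcal A$. In a reflexive space every $C$ is stable in all three senses. So is $C=X$ in any space.

Put $s_C(x^*)=\sup_Cx^*$. A *description* of $C$ is a set $D\subset X^*\times\mathbb R$ such that

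$$C=\{x: x^*(x)\le a\text{ for all }(x^*,a)\in D\}.$$

We introduce two conditions on $C$. The first is modelled on the Rainwater–Simons theorem [13]. The second is a weak form of rotundity.

(Q₁) If $D$ is a description of $C$, and a bounded sequence $(x_j)$ satisfies $\limsup_j x^*(x_j)\le a$ for all $(x^*,a)\in D$, then

$$\limsup_{j\to\infty}y^*(x_j)\le s_C(y^*)\quad\text{for all }y^*\in X^*. \tag{2.2}$$

(Q₂) If $y^*\ne0$ attains its supremum on $C$, then every bounded sequence $(z_j)$ in $C$ with $y^*(z_j)\to s_C(y^*)$ has a weakly convergent subsequence.

**THEOREM 2.1.** *Let $X$ be nonreflexive and let $C\neq X$.*

(i) *$C$ is $\mathcal M$-stable if and only if it has nonempty interior and satisfies* (Q₁) *and* (Q₂).

(ii) *$\mathcal M_1$-stability and $\mathcal M_2$-stability are equivalent. They hold if and only if the algebraic affine hull of $C$ is $X$ and* (Q₁) *holds.*

For sets with interior in a separable space, (Q₁) is a smoothness condition. If $0\in\operatorname{int}C$, let $p$ be the Minkowski functional of $C$ and let $C^\circ=\{x^*:s_C(x^*)\le1\}$. Let $N$ be the set of Fréchet derivatives of $p$ at those boundary points of $C$ where they exist.

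**THEOREM 2.2.** *Let $X$ be separable.*

(i) (Q₁) *holds if and only if, for every description $D$, the norm-closed convex cone generated by $D\cup\{(0,1)\}$ contains every pair $(y^*,b)$ with $s_C(y^*)\le b$.*

(ii) *If $0\in\operatorname{int}C$, then* (Q₁) *holds if and only if*

$$C^\circ=\overline{\operatorname{conv}}^{\,\|\cdot\|}(N\cup\{0\}). \tag{2.3}$$

*The two "if" assertions do not require separability.*

Recall that a norm is *locally uniformly rotund* (LUR) if $q(x,y_j)\to0$ implies $y_j\to x$, where

$$q(x,y)=\tfrac12\|x\|^2+\tfrac12\|y\|^2-\left\|\tfrac12(x+y)\right\|^2.$$

By these two theorems and the Bishop–Phelps theorem, the ball of any Fréchet smooth norm is $\mathcal M_1$-stable. It is $\mathcal M$-stable if the norm is also LUR.

Let $\mathcal K$ be the space of nonempty bounded closed convex subsets of $X$, with the Hausdorff metric $\rho$.

**THEOREM 2.3.** *Let $X$ be separable.*

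(i) *If $X^*$ is separable, then every set outside a σ-porous subset of $\mathcal K$ is stable in all three senses.*

(ii) *If $X^*$ is not separable, then no set in $\mathcal K$ is stable in any of them.*

In the second case, failure can even be generic among the functions for which the constraint matters. Call a sequence $y_i\in C_i$ *asymptotically minimizing* if $f(y_i)-\inf(f;C_i)\to0$.

**THEOREM 2.4.** *Let $X$ be separable, with an LUR norm and a nonseparable dual. Let $(C_i)$ be any approximation of $C=B$ by finite intersections of closed half-spaces. Then the open set*

$$\mathcal U=\{f\in\mathcal M_2:\inf(f;C_1)<\inf(f;C)\}$$

*has an open dense subset consisting of functions for which no asymptotically minimizing sequence has a weakly convergent subsequence.*

## 3. Auxiliary results

For a fixed approximation and $f\in\mathcal M$, define the gap

$$\Gamma(f)=\inf(f;C)-\lim_{i\to\infty}\inf(f;C_i)\ge0.$$

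The next lemma and part (i) of the proposition after it adapt the argument of [9].

**LEMMA 3.1.** *Let $f,g\in\mathcal M$, $i\le\infty$ and $0<\delta\le1$. Suppose that $\{\varphi\le\inf(f;C_i)+2\}\subset mB$ and $d_m(f,g)\le\delta$. Then $|\inf(g;C_i)-\inf(f;C_i)|\le\delta$. Moreover, if $y\in C_i$ and $g(y)\le\inf(g;C_i)+\delta$, then $f(y)\le\inf(f;C_i)+3\delta$.*

*Proof of Lemma 3.1.* The points of $C_i$ where $f\le\inf(f;C_i)+1$ lie in $mB$, so $\inf(g;C_i)\le\inf(f;C_i)+\delta$. Hence the points of $C_i$ where $g\le\inf(g;C_i)+1$ also lie in $mB$. At these points $f\le g+\delta$, and both assertions follow. □

**PROPOSITION 3.2.** *Fix an approximation of $C$.*

(i) *If $\Gamma=0$ on $\mathcal A$, then* (P₁)–(P₃) *hold outside a σ-porous subset of $\mathcal A$.*

(ii) *The set $\{\Gamma>0\}$ is open. For a function in this set, no asymptotically minimizing sequence has a weakly convergent subsequence.*

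*Consequently, $C$ is $\mathcal A$-stable if and only if $\Gamma=0$ on $\mathcal A$ for every approximation.*

*Proof of Proposition 3.2.* (i) Let $\mathcal F_n$ be the set of $f\in\mathcal A$ for which there are $x\in X$, $\delta>0$ and $i_0\in\mathbb N$ such that

$$i_0\le i\le\infty,\quad y\in C_i,\quad f(y)\le\inf(f;C_i)+\delta\quad\Longrightarrow\quad\|y-x\|\le1/n. \tag{3.1}$$

Let $E_m$ be the set of $f\in\mathcal A$ with $\{\varphi\le\inf(f;C)+3\}\subset mB$. These sets cover $\mathcal A$. We show that $E_m\setminus\mathcal F_n$ is porous.

Let $f\in E_m$ and $0<r\le1$. Put $\gamma=r/(2m+4)$ and $\eta=\gamma/(5n)$. Choose $x\in C$ with $f(x)\le\inf(f;C)+\eta$, and set $f_\gamma=f+\gamma\|\cdot-x\|\in\mathcal A$. Since $\|x\|\le m$,

$$d(f_\gamma,f)\le\sum_{k=1}^\infty2^{-k}\gamma(k+m)=r/2.$$

Choose $i_0$ with $\inf(f;C_{i_0})\ge\inf(f;C)-\eta$. Suppose that $d(g,f_\gamma)\le2^{-m-1}\eta$, so that $d_m(g,f_\gamma)\le\eta$. If $i\ge i_0$, $y\in C_i$ and $g(y)\le\inf(g;C_i)+\eta$, then Lemma 3.1 gives

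$$\inf(f;C)-\eta+\gamma\|y-x\|\le f_\gamma(y)\le f(x)+3\eta\le\inf(f;C)+4\eta.$$

Thus $\|y-x\|\le1/n$, and $g\in\mathcal F_n$. The radius $2^{-m-1}\eta$ is a fixed multiple of $r$ and is at most $r/2$. This proves porosity.

If $f\in\bigcap_n\mathcal F_n$, then every minimizing sequence in $C$ is Cauchy, so $f$ has a unique minimizer $x_\infty$ on $C$. For fixed $j$, repeat the argument with $x\in C_j$, $f(x)\le\inf(f;C_j)+\eta$, and only the index $i=j$ in (3.1). This gives unique solvability on $C_j$ outside a σ-porous set. After removing these countably many sets, (P₁) holds.

The point $x$ in (3.1) lies within $1/n$ of $x_\infty$. Hence (3.1) gives (P₂), and together with Lemma 3.1 it gives (P₃).

(ii) By Lemma 3.1, $\Gamma$ is continuous. A weak subsequential limit $y$ of an asymptotically minimizing sequence lies in $C$ and satisfies $f(y)\le\lim_i\inf(f;C_i)$. This forces $\Gamma(f)=0$. □

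The next lemma allows us to ignore $\varphi$ when constructing gaps.

**LEMMA 3.3.** *Let $h:C_1\to\mathbb R\cup\{\infty\}$ be convex, lower semicontinuous and finite somewhere on $C$. Suppose that $\liminf_ih(x_i)<\inf(h;C)$ for a bounded sequence $x_i\in C_i$. Then $\Gamma(f)>0$ for some $f\in\mathcal M$. If $h$ is finite and continuous, we can take $f\in\mathcal M_2$.*

*Proof of Lemma 3.3.* Since $h$ has a continuous affine minorant, $\varphi-h$ is bounded above on bounded sets. It is therefore dominated by $\psi(\|\cdot\|)$ for some continuous convex nondecreasing function $\psi$. Put $R=\sup_i\|x_i\|$ and $f(x)=h(x)+\psi(\max\{\|x\|,R\})$. Then $f\ge\varphi$ and

$$\inf(f;C)\ge\inf(h;C)+\psi(R)>\liminf_if(x_i)\ge\lim_i\inf(f;C_i).\qquad\square$$

**LEMMA 3.4.** *Condition* (Q₁) *holds if and only if* (2.2) *holds for every approximation and every bounded sequence $x_j\in C_j$.*

*Proof of Lemma 3.4.* Given an approximation, the pairs $(x^*,a)$ with $s_{C_i}(x^*)\le a$ for some finite $i$ form a description. Applying (Q₁) to it gives (2.2).

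Conversely, let $D$ and $(x_j)$ be as in (Q₁), and put $C_i=\overline{\operatorname{conv}}(C\cup\{x_j:j\ge i\})$. Then $\lim_is_{C_i}(x^*)\le a$ for each $(x^*,a)\in D$. So $(C_i)$ is an approximation of $C$, and $x_i\in C_i$. □

In the terminology of [3], condition (Q₁) thus says that every approximation converges in the slice topology.

The following construction uses James's sequences [11].

**LEMMA 3.5.** *Let $S\subset X$ be bounded and not relatively weakly compact. There are distinct points $z_j\in S$, a number $\theta>0$ and a continuous convex function $H:X\times[0,\infty)\to\mathbb R$ such that*

$$H(x,0)\ge\theta\quad\text{for all }x,\qquad H(z_j,t)\le0\quad\text{whenever }jt\ge\theta. \tag{3.2}$$

*The function $H$ is $2$-Lipschitz in $x$ and nonincreasing in $t$. No sequence $w_i\in\operatorname{conv}\{z_j:j\ge i\}$ has a weakly convergent subsequence.*

*Proof of Lemma 3.5.* Choose $\xi\in X^{**}\setminus X$ in the weak* closure of $S$, and let $0<\theta<\operatorname{dist}(\xi,X)$. For a finite-dimensional subspace $F\subset X$, the norm of $\xi$ on $F^\perp$ is $\operatorname{dist}(\xi,F)>\theta$.

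We can therefore proceed inductively. Choose a unit functional $z_n^*$ which vanishes at $z_1,\dots,z_{n-1}$ and satisfies $\xi(z_n^*)>\theta$. Then choose $z_n\in S$ with $z_k^*(z_n)>\theta$ for all $k\le n$.

Let $Y$ be the linear span of the $z_j$, and set

$$H(x,t)=\operatorname{dist}(x,Y)+\sup_n\big(\theta-z_n^*(x)-nt\big).$$

Convexity, monotonicity and the Lipschitz bound are clear. As a function of $t$, $H$ is finite, convex and lower semicontinuous, hence continuous. So $H$ is jointly continuous.

The first inequality in (3.2) follows from $\limsup_nz_n^*(x)\le\operatorname{dist}(x,Y)$. For the second, the terms with $n\le j$ are negative, and the others equal $\theta-nt$.

A weak subsequential limit $w$ of $(w_i)$ would satisfy $H(w,t)\le0$ for all $t>0$. This contradicts $H(w,0)\ge\theta$. □

**LEMMA 3.6.** *Suppose that $C\ne X$ satisfies* (Q₁), *and let $(z_j)$ be bounded in $X$. There are $\lambda\in(0,1]$, points $c_i\in C$ and points $w_i\in\operatorname{conv}\{z_j:j\ge i\}$ such that $c_i+\lambda w_i$ converges in norm.*

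*Proof of Lemma 3.6.* By translation we may assume that $0\in C$. Choose $y^*\ne0$ with $s_C(y^*)<\infty$, and $u\in X$ with $y^*(z_j+u)\ge s_C(y^*)+1$ for all $j$. By Lemma 3.4, the sets

$$\overline{\operatorname{conv}}\big(C\cup\{z_j+u:j\ge i\}\big)$$

do not form an approximation of $C$. They therefore have a common point $z\notin C$.

Since $0\in C$, there are $\lambda_i\in[0,1]$, $c_i\in C$ and $w_i\in\operatorname{conv}\{z_j:j\ge i\}$ with $c_i+\lambda_i(w_i+u)\to z$. Pass to a subsequence along which $\lambda_i\to\lambda$. Then $\lambda>0$ because $z\notin C$, and $c_i+\lambda w_i\to z-\lambda u$. □

Finally, we state the case of the Attouch–Brezis duality theorem [2] that we need. If $f\in\mathcal M$ and

$$\bigcup_{t>0}t(\operatorname{dom}f-C)=X, \tag{3.3}$$

then there is $y^*\in X^*$ with $s_C(y^*)<\infty$ and

$$f(x)+y^*(x)\ge\inf(f;C)+s_C(y^*)\quad\text{for all }x\in C_1. \tag{3.4}$$

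## 4. Proofs of the main results

Several of our counterexamples enlarge $C$ in a single direction $v$, by means of the approximation

$$C_i=C+[0,1/i]\,v. \tag{4.1}$$

**LEMMA 4.1.** *Let $A\subset C$ be a closed convex set containing a bounded set which is not relatively weakly compact. Suppose that $a+tv\notin C$ for all $a\in A$ and $t>0$. Then $C$ is not $\mathcal M$-stable. If $A=C$, it is not stable in any of the three senses.*

*Proof of Lemma 4.1.* Use (4.1). Each point of the closed convex set $K=A+[0,1]v$ has a unique representation $a+tv$ with $a\in A$ and $t\in[0,1]$. The coordinates $a$ and $t$ are affine functions on $K$. They are continuous, by uniqueness and the compactness of $[0,1]$.

Take $z_j\in A$ and $H$ from Lemma 3.5. Put $h(a+tv)=H(a,t)$ on $K$, and $h=\infty$ on $C_1\setminus K$. Since $K\cap C=A$, we have $\theta\le\inf(h;C)<\infty$. On the other hand, if $j\ge i\theta$, then $z_j+v/i\in C_i$ and $h(z_j+v/i)\le0$.

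If $A=C$, then $K=C_1$, and $h$ is finite and continuous. Lemma 3.3 and Proposition 3.2 give both conclusions. □

*Proof of Theorem 2.1.* We use the criterion in Proposition 3.2.

**Sufficiency.** Fix an approximation and $f\in\mathcal A$. Choose a bounded sequence $x_i\in C_i\cap\operatorname{dom}f$ with $f(x_i)\to\ell:=\lim_i\inf(f;C_i)$.

If (3.3) holds, then (3.4) and Lemma 3.4 give $\ell\ge\inf(f;C)$. This proves sufficiency in (ii), where $\operatorname{dom}f-C\supset C-C$. It also proves sufficiency in (i) when $\operatorname{dom}f$ meets $\operatorname{int}C$.

In the remaining case, separation gives $y^*\ne0$ with $y^*\ge s_C(y^*)$ on $\operatorname{dom}f$. Since $\operatorname{dom}f$ meets $C$, this functional attains its supremum on $C$.

By (2.2), the set $\operatorname{conv}\{x_j:j\ge i\}$ cannot be strongly separated from $C$. It therefore contains a point $u_i$ within $1/i$ of some $c_i\in C$. Then $y^*(c_i)\to s_C(y^*)$. By (Q₂), a subsequence of $(u_i)$ converges weakly to some $c\in C$. Convexity and lower semicontinuity give $f(c)\le\ell$, so $\Gamma(f)=0$.

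This part of the proof does not use nonreflexivity.

**Necessity of (Q₁).** If (Q₁) fails, apply Lemma 3.4 and then Lemma 3.3 with $h=-y^*$. This produces a gap in $\mathcal M_2$. From now on we assume (Q₁).

**Necessity of the affine hull condition.** Apply Lemma 3.5 to $S=B$, and Lemma 3.6 to the resulting sequence. The points $c_i\in C$ form a bounded sequence with no weakly convergent subsequence. Thus $C$ contains a bounded set which is not relatively weakly compact.

If the affine hull of $C$ is not $X$, apply Lemma 4.1 with $A=C$ and $v\notin\operatorname{span}(C-C)$. This completes (ii).

**Necessity of interior points in (i).** Suppose that $\operatorname{int}C=\varnothing$. By the preceding step, we can apply Lemma 3.5 to a subset of $C$, and then Lemma 3.6. We obtain a bounded sequence $w_i\in C$ with no weakly convergent subsequence, and points $c_i\in C$, such that

$$\frac{c_i+\lambda w_i}{1+\lambda}\longrightarrow c\in C.$$

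Write $\Delta(x^*,x)=s_C(x^*)-x^*(x)$. When $s_C(x^*)<\infty$, this is affine in $x$ and nonnegative on $C$. Hence

$$\limsup_i\Delta(x^*,w_i)\le\frac2\lambda\,\Delta(x^*,c). \tag{4.2}$$

For each nonempty finite $F\subset C$ and $\epsilon>0$, some unit functional satisfies $\Delta(x^*,\cdot)<\epsilon$ on $F$. Indeed, there is a point outside $C$ within $\epsilon/|F|$ of the barycentre of $F$, and we can separate it from $C$.

We now choose unit functionals $x_k^*$ and a subsequence $(u_k)$ of $(w_i)$. Given $u_1,\dots,u_{k-1}$, choose $x_k^*$ with $\Delta(x_k^*,\cdot)<\lambda/(2k)$ at $c,u_1,\dots,u_{k-1}$. By (4.2), we can then choose $u_k$ with $\Delta(x_l^*,u_k)<1/l$ for all $l\le k$.

The bounded set $A=\overline{\operatorname{conv}}\{u_k:k\in\mathbb N\}\subset C$ is not weakly compact, and $\Delta(x_l^*,\cdot)\le1/l$ on $A$ for every $l$. By the uniform boundedness principle, with a change of sign if needed, some $v$ satisfies $\sup_l l\,x_l^*(v)=\infty$. For $a\in A$ and $t>0$ we then have

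$$\Delta(x_l^*,a+tv)\le1/l-t\,x_l^*(v)<0$$

for some $l$. Thus $a+tv\notin C$, and Lemma 4.1 shows that $C$ is not $\mathcal M$-stable.

**Necessity of (Q₂) in (i).** Suppose that (Q₂) fails for $y^*$, and put $b=s_C(y^*)$. Apply Lemma 3.5 to the set of terms of the offending sequence. The points $z_j$ are distinct, so $y^*(z_j)\to b$.

Use (4.1) with $y^*(v)=1$. Define $h(x)=H(x,y^*(x)-b)$ when $y^*(x)\ge b$, and $h(x)=\infty$ otherwise. Since $y^*$ attains its supremum on $C$, we have $\theta\le\inf(h;C)<\infty$.

For each $i$, choose $j\ge2i\theta$ with $y^*(z_j)\ge b-1/(2i)$, and put $x_i=z_j+v/i\in C_i$. Then

$$h(x_i)\le H\big(x_i,1/(2i)\big)\le2\|v\|/i.$$

Lemma 3.3 gives a gap in $\mathcal M$. □

*Proof of Theorem 2.2.* (i) For a bounded sequence $(x_j)$, the pairs $(y^*,b)$ with $\limsup_jy^*(x_j)\le b$ form a norm-closed convex cone containing $(0,1)$. This proves the "if" assertion.

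Conversely, by the Lindelöf property every description contains a countable one. So we may assume that $D$ is countable. Suppose that $s_C(y^*)\le b$, but that $(y^*,b)$ is outside the closed cone. Separation gives $\xi\in X^{**}$ and $\tau\ge0$ with

$$\xi(x^*)\le\tau a\quad\text{for all }(x^*,a)\in D,\qquad\xi(y^*)>\tau b.$$

Add to $(\xi,\tau)$ a small positive multiple of $(c,1)$, where $c\in C$, and rescale so that $\tau=1$. Goldstine's theorem gives a bounded sequence in $X$ converging to $\xi$ on $y^*$ and on the countably many functionals in $D$. This sequence violates (Q₁).

(ii) Assume (2.3). Take an approximation and a bounded sequence $x_i\in C_i$. Let $x^*=p'(x)\in N$, so that $p(x)=x^*(x)=1$.

Suppose that $x^*(x_i)\ge1+2\epsilon$ for some $\epsilon>0$ and infinitely many $i$. Fréchet differentiability gives, uniformly in these $i$,

$$p\big((1+t\epsilon)x-tx_i\big)\le1-t-t\epsilon+o(t)\qquad(t\downarrow0).$$

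So for one small $t>0$, the point $(1+t\epsilon)x$ lies in $(1-t)C+tx_i\subset C_i$ for infinitely many $i$. It then lies in $C$, which is impossible.

Thus $\limsup_ix^*(x_i)\le1$ for all $x^*\in N$, and by (2.3) for all $x^*\in C^\circ$. Scaling gives (2.2), and Lemma 3.4 gives (Q₁).

Now assume (Q₁). By (i), every $G\subset C^\circ$ for which $G\times\{1\}$ is a description satisfies

$$C^\circ=\overline{\operatorname{conv}}^{\,\|\cdot\|}(G\cup\{0\}). \tag{4.3}$$

Taking $G$ countable shows that $C^\circ$ contains a norm-dense sequence $(g_k^*)$.

A standard category argument (compare [1]) now shows that $p$ is Fréchet differentiable on a dense set. For $\epsilon>0$, let $F_k$ consist of the points where $p$ has a subgradient at distance at most $\epsilon$ from $g_k^*$. These sets cover $X$, and they are closed by weak* compactness. Their interiors therefore have dense union. On $F_k$ the function $p-g_k^*$ is $\epsilon$-Lipschitz. Hence, at an interior point $x$ of $F_k$,

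$$p(x+u)+p(x-u)-2p(x)\le2\epsilon\|u\|$$

for all small $u$. Intersecting these dense open sets over $\epsilon=1/n$ proves the claim.

If $p(x)>1$, choose differentiability points $x_n\to x$. For large $n$, homogeneity gives $p'(x_n)\in N$. Since $C^\circ$ is bounded, $p'(x_n)(x)\to p(x)>1$. Thus $N\times\{1\}$ is a description, and (4.3) gives (2.3). □

*Proof of Theorem 2.3.* We begin with (ii). Here $X$ is nonreflexive, so a stable bounded set satisfies (Q₁). Its support function is finite everywhere. By Theorem 2.2(i), the functionals in a countable description then have norm-dense span in $X^*$, a contradiction.

For (i), it suffices to show that outside a σ-porous subset of $\mathcal K$, every set has interior points and satisfies (Q₁) and (Q₂). This assertion is unchanged by equivalent renorming. Every separable Banach space has an equivalent LUR norm by Kadec's theorem [6, Chapter II], so we assume that the norm is LUR.

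The argument is related to Zamfirescu's porosity theorem for convex bodies in finite dimensions [14]. Its last step uses the perturbation idea of Fabian, Zajíček and Zizler [7].

Comparison of support functions shows that

$$\rho(C',K)\le\eta\quad\text{and}\quad y+\eta B\subset K\quad\Longrightarrow\quad y\in C'. \tag{4.4}$$

Thus every set within $\gamma/2$ of $\overline{C+\gamma B}$ has interior points, and the sets with empty interior form a porous family. The remaining sets are covered by the families $\mathcal K_m$ of sets which lie in $mB$ and contain a ball of radius $1/m$.

**Condition (Q₁).** Fix a unit functional $x^*$ and $n\in\mathbb N$. Let $\mathcal R$ consist of the sets $C\in\mathcal K$ such that

$$\limsup_ix^*(x_i)\le s_C(x^*)+1/n$$

for every approximation of $C$ and every sequence $x_i\in C_i\cap nB$. We show that $\mathcal K_m\setminus\mathcal R$ is porous.

Let $C\in\mathcal K_m$ and $0<\gamma\le1$. Put

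$$P=B\cap\{x^*\le0\},\qquad K=\overline{C+\gamma P},\qquad t=\frac{\gamma}{4(m+n+1)},\qquad\eta=\frac t{4n}.$$

Then $\rho(K,C)\le\gamma$. Choose $c\in C$ with $x^*(c)>s_C(x^*)-\eta$, and $e\in B$ with $x^*(e)=1/(2n)$. If $\rho(C',K)\le\eta$, then

$$x^*(c)-\eta\le s_{C'}(x^*)<x^*(c)+2\eta.$$

In particular $z=c+te\notin C'$.

Suppose that $x\in nB$ and $x^*(x)>s_{C'}(x^*)+1/n$. Then $x^*(x-c)\ge3/(4n)$. The point

$$y=c+\frac t{1-t}(e+c-x)$$

satisfies $\|y-c\|\le\gamma/2$ and $x^*(y-c)\le-\eta$. Hence $y+\eta B\subset c+\gamma P$, and $y\in C'$ by (4.4). Also $z=(1-t)y+tx$.

If infinitely many members of an approximation of $C'$ contained such a point $x$, then $z$ would lie in their intersection $C'$. Therefore $C'\in\mathcal R$. Since $\eta/\gamma$ depends only on $m$ and $n$, this proves porosity.

Now let $m$ and $n$ vary, and let $x^*$ run through a countable dense subset of the dual unit sphere. For bounded $C$, both sides of (2.2) are norm-continuous in the functional. Lemma 3.4 gives (Q₁) outside a σ-porous family.

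**Condition (Q₂).** Let $\mathcal W_n$ consist of the sets $C\in\mathcal K$ such that $\limsup_jq(x,y_j)\le1/n$ whenever $x,y_j\in C$ and

$$x^*(x)=s_C(x^*)=\lim_jx^*(y_j) \tag{4.5}$$

for some unit functional $x^*$. Since the norm is LUR, every set in $\bigcap_n\mathcal W_n$ satisfies (Q₂). We show that $\mathcal K_m\setminus\mathcal W_n$ is porous.

Let $x_0+B/m\subset C\subset mB$ and $0<\gamma\le1/(2(m+2)^3)$. Put

$$\beta(x)=\sup_{\|x^*\|=1}\big(x^*(x)-s_C(x^*)\big),\qquad u=\beta+\gamma\|\cdot\|^2,\qquad K=\{u\le0\}\subset C.$$

The function $\beta$ is convex and $1$-Lipschitz, and $\beta(x_0)\le-1/m$. With $t=m^3\gamma$, it follows that $(1-t)C+tx_0\subset K$. Hence $\rho(K,C)\le2m^4\gamma$. Also, $u$ is $2$-Lipschitz on $(m+2)B$.

Let $\rho(C',K)\le\eta:=\gamma/(6n)$. Then $u\le2\eta$ on $C'$. Suppose that $x,y_j\in C'$ satisfy (4.5) for $C'$, and put $z_j=(x+y_j)/2$. For large $j$ we have $x^*(z_j)+2\eta>s_K(x^*)$. So $z_j+2\eta B\not\subset K$, and $u(z_j)\ge-4\eta$. Convexity of $\beta$ gives

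$$\gamma q(x,y_j)\le\tfrac12u(x)+\tfrac12u(y_j)-u(z_j)\le6\eta=\gamma/n.$$

Thus $C'\in\mathcal W_n$, which proves porosity. □

*Proof of Theorem 2.4.* The set $\mathcal U$ is open by Lemma 3.1. By Proposition 3.2(ii), it suffices to approximate each $f\in\mathcal U$ by functions with positive gap.

For each $\gamma>0$, Ekeland's variational principle gives $x_0\in B$ at which $f+\gamma\|\cdot-x_0\|$ attains its minimum over $B$. This function is within $3\gamma$ of $f$. So we may assume that $f$ itself has a minimizer $x_0$ on $B$. By (3.4), some $x^*$ satisfies

$$x^*(x_0)=\|x^*\|,\qquad f(x)\ge a(x):=f(x_0)-x^*(x-x_0)\quad\text{for }x\in C_1.$$

Since $f\in\mathcal U$, we have $x^*\ne0$.

Let $Z$ be the closed span of the countably many functionals defining the sets $C_i$. It is a proper closed subspace of $X^*$. By the Bishop–Phelps theorem, there are functionals $y_n^*\notin Z$ which converge to $x^*$ and attain their norms at points $y_n\in B$. Then $\|x_0+y_n\|\to2$, so $y_n\to x_0$. Put

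$$a_n(x)=f(y_n)+1/n-y_n^*(x-y_n),\qquad g_n=\max\{f,a_n\}\in\mathcal M_2.$$

Since $a_n\to a$ uniformly on bounded sets, $g_n\to f$.

Fix $n$. We have $\inf(g_n;B)\ge a_n(y_n)$. By continuity of $f$, there is $t>0$ with $g_n=a_n$ on $C_1\cap(y_n+tB)$. Put $\delta=\frac12\operatorname{dist}(y_n^*,Z)>0$.

On the common kernel of the functionals defining $C_i$, the norm of $y_n^*$ is at least $2\delta$. Choose $w_i\in B$ in this kernel with $y_n^*(w_i)\ge\delta$. Then $y_n+tw_i\in C_i$ and

$$g_n(y_n+tw_i)\le a_n(y_n)-t\delta.$$

Hence $\Gamma(g_n)\ge t\delta>0$. □

## 5. Examples

*Example 5.1.* The norm of $c_0$ has Fréchet derivative $\pm e_k^*$ at $\pm e_k$. So its unit ball satisfies (2.3), and is $\mathcal M_1$-stable and $\mathcal M_2$-stable. It is not $\mathcal M$-stable, because $e_1^*$ and the sequence $e_1+\dots+e_j$ violate (Q₂).

The unit ball of the isomorphic space $c$ of convergent sequences is not stable in any sense. To see that (Q₁) fails, describe the ball by the inequalities $\pm x(k)\le1$, let $x_j$ be twice the indicator of $\{k:k\ge j\}$, and let $y^*$ be the limit functional.

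*Example 5.2.* Interior points are not needed in Theorem 2.1(ii). Let $X=\ell_2\times c_0$, and let $C$ be the product of the positive cone of $\ell_2$ and the unit ball of $c_0$. This set has empty interior, and its affine hull is $X$.

To verify (Q₁), take an approximation and a bounded sequence $(u_i,x_i)\in C_i$, with $\|x_i\|\le M$ and $M\ge1$. It suffices to treat subsequences along which $u_i\to u$ weakly and $x_i\to\xi\in\ell_\infty$ coordinatewise.

Fix $k$ and a sign $\varepsilon=\pm1$, and put $t=1/(M+1)$. The point

$$c_i=\big(0,\ \varepsilon e_k-(x_i-x_i(k)e_k)/M\big)$$

lies in $C$. The points $(1-t)c_i+t(u_i,x_i)\in C_i$ converge weakly to $\big(tu,((1-t)\varepsilon+t\xi(k))e_k\big)$, which must lie in $C$. Hence $u\ge0$ and $\|\xi\|_\infty\le1$. Since $X^*=\ell_2\times\ell_1$, this gives (2.2). Thus $C$ is $\mathcal M_1$-stable.

*Example 5.3.* Separability is needed in Theorem 2.2(ii). Identify $X=\ell_\infty/c_0$ with the space of continuous functions on $\Omega=\beta\mathbb N\setminus\mathbb N$. The space $\Omega$ has no isolated points, and each of its nonempty $G_\delta$ subsets contains a nonempty clopen set. Every function therefore attains its norm at infinitely many points, so $N=\varnothing$ for $C=B$.

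Nevertheless $B$ satisfies (Q₁). Take an approximation of $B$ and points $x_i\in C_i$ with $\|x_i\|\le M$. Suppose that $x_i(\omega)>1+\epsilon$ for some $\omega$, some $\epsilon>0$ and infinitely many $i$. These inequalities then hold simultaneously on a nonempty clopen set $V$.

Put $t=1/(M+1)$ and $z=(1+t\epsilon)\mathbf 1_V$. For these $i$ we have $\|z-tx_i\|\le1-t$, so $z\in C_i$. This is impossible, since $\|z\|>1$.

By symmetry, $\limsup_i|x_i(\omega)|\le1$ for all $\omega$. The Riesz representation theorem and Fatou's lemma give (2.2). Thus the unit ball of $\ell_\infty/c_0$ is $\mathcal M_1$-stable although its norm is nowhere differentiable.

## References

[1] E. Asplund, *Fréchet differentiability of convex functions*, Acta Math. **121** (1968), 31–47.

[2] H. Attouch and H. Brezis, *Duality for the sum of convex functions in general Banach spaces*, Aspects of Mathematics and Its Applications, North-Holland, Amsterdam, 1986, 125–133.

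[3] G. Beer, *The slice topology: a viable alternative to Mosco convergence in nonreflexive spaces*, Nonlinear Anal. **19** (1992), 271–290.

[4] J. M. F. Castillo, M. González, and P. L. Papini, *On nested sequences of convex sets in Banach spaces*, Studia Math. **222** (2014), no. 1.

[5] R. Correa, A. Hantoute, and M. A. López, *Relaxation in infinite convex programming under Slater-type regularity conditions*, preprint, 2026, arXiv:2602.05457.

[6] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[7] M. Fabian, L. Zajíček, and V. Zizler, *On residuality of the set of rotund norms on a Banach space*, Math. Ann. **258** (1982), 349–351.

[8] P. G. Howlett and A. J. Zaslavski, *On the minimization of convex functions in reflexive Banach spaces*, Commun. Appl. Anal. **5** (2001), no. 4, 535–545.

[9] P. G. Howlett and A. J. Zaslavski, *A porosity result in convex minimization*, Abstr. Appl. Anal. **2005** (2005), no. 3, 319–326.

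[10] M. M. Israel Jr. and S. Reich, *Extension and selection problems for nonlinear semigroups in Banach spaces*, Math. Japon. **28** (1983), no. 1, 1–8.

[11] R. C. James, *Weakly compact sets*, Trans. Amer. Math. Soc. **113** (1964), 129–140.

[12] J. Semple, *Infinite positive-definite quadratic programming in a Hilbert space*, J. Optim. Theory Appl. **88** (1996), no. 3, 743–749.

[13] S. Simons, *A convergence theorem with boundary*, Pacific J. Math. **40** (1972), 703–708.

[14] T. Zamfirescu, *Nearly all convex bodies are smooth and strictly convex*, Monatsh. Math. **103** (1987), 57–62.
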